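# A Short Proof of the Information-Theoretic Generalization Bound for Next-Token Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kavian, Zaidi, and Sefidgaran bounded the expected generalization gap of a next-token predictor in terms of mutual information and the mixing time of a Markov chain. Their proof rests on a McDiarmid-type inequality for dependent variables. We give a direct proof from the chain rule for relative entropy and Pinsker's inequality, with no concentration inequality, coupling, or exponential moment. Replacing each loss by its conditional mean given the distant past leaves a smaller copy of the original problem, which can be absorbed. The argument also lowers the dependence on the context length from $\rho$ to $\sqrt\rho$, removes the dictionary size, and includes the history-state refinement as a special case. The lossy, linear, and self-attention bounds follow in a few lines each. An example shows that the mixing time must be that of a first-order Markov state process.

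**Index Terms**—Next-token prediction, Generalization bounds, Markov processes, Mutual information, Pinsker's inequality.

## I. Introduction

Next-token prediction (NTP) trains a model on overlapping windows of a sequence. Its training losses are therefore dependent for two reasons: the source has memory, and nearby predictions share tokens. For independent samples, the expected generalization gap is controlled by the mutual information between the data $\mathbf S$ and the model $W$ [2], [3]. The main theorem of Kavian, Zaidi, and Sefidgaran [1, Theorem 1] extends this to $N$ Markovian trajectories of length $T$:

$$
\mathbb E[\operatorname{gen}(\mathbf S,W)]\le\big(2B(1+2\rho)+\log d\big)\sqrt{\frac{\tau_{\min}I(\mathbf S;W)}{2NT}}. \tag{1}
$$

Here $B$ bounds the logits, $\rho$ is the context length, $d$ is the dictionary size, and $\tau_{\min}$ measures the mixing time.

The proof in [1] reduces the gap to an exponential moment, establishes bounded differences by replacing tokens one at a time, and invokes Paulin's concentration inequality [4]. That inequality requires a partition into blocks, a Marton coupling, a martingale estimate, and a bound on the norm of a mixing matrix. A second coupling construction gives the history-state refinement [1, Lemma 1]. These tools handle arbitrary functions with bounded differences, whereas the NTP loss is a sum of local terms. This raises a question: *can (1) be obtained directly from the chain rule?*

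For independent data, this route is known. Alabdulmohsin [5] combines the chain rule with Pinsker's inequality, and Bu, Zou, and Veeravalli [6] develop sample-by-sample bounds. For Markov chains, Marton [7] combines the same two tools with a coupling, and Kontoyiannis, Lastras-Montaño, and Meyn [8] derive deviation bounds from relative entropy. Recent short proofs of concentration do not directly cover (1). Kachaiev's [9] concerns stationary chains with a spectral gap, and the Markov-chain bound of Li [10] assumes contraction in one step.

The closest idea to ours is to condition each loss on a delayed past, as in Agarwal and Duchi [11] and Abélès, Clerico, and Neu [12]. In [12], the resulting bias is bounded by a mixing coefficient, which costs a logarithmic factor under geometric mixing. We instead use Dobrushin's contraction [13] to bound the bias by a fraction of the quantity being estimated. Iterating this step would give a Poisson-equation decomposition, a device used by Glynn and Ormoneit [14] and, with a multi-step kernel, in [15]. Thus the ingredients are classical, and our contribution is the short argument that combines them.

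The results are as follows.

*First*, we prove (1) and its history-state refinement together. For first-order token chains, the leading factor improves to $4B\sqrt\rho$. Neither stationarity nor time homogeneity is assumed.

*Second*, we make the scope of (1) explicit. The mixing time in [1, Definition 1] is defined for Markov chains, and our proof covers every Markov chain from which the tokens can be read. If its formula is instead applied to single tokens of a higher-order process, which need not form a Markov chain, then (1) can fail. We give a counterexample.

*Third*, we deduce the other three theorems of [1]. The lossy step follows [16]. For the two architectures, we use a standard rounding and counting argument in the spirit of [17], [18]. Entrywise approximation of NTP parameters also appears in [19].

Section II fixes the model. Section III states the general bounds, and Section IV treats the margin loss. Complete proofs are in the Appendices; the proof of (1) consists of Appendices A and B alone.

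## II. Problem setup

### A. Data generation process

A trajectory $\mathbf Z=(Z_1,\dots,Z_T)$ takes values in a dictionary of $d\ge2$ tokens. It is a possibly non-stationary Markov process of order $\rho\ge1$. Positions $t\le0$ hold a padding symbol, which is never a prediction target. We write $Z_{s:t}=(Z_s,\dots,Z_t)$ and use natural logarithms.

A *state process* is a first-order Markov chain $(X_1,\dots,X_T)$ on Polish spaces such that $Z_t$ is a function of $X_t$. Its *span* is an integer $r\ge1$ such that $Z_{t-\rho:t}$ is a function of $X_{t-r:t}$ for all $t$. States with indices below $1$ are omitted. The choice $r=\rho$ is always valid. The two cases relevant to [1] are:

- **Tokens.** If $\mathbf Z$ is itself a Markov chain, take $X_t=Z_t$ and $r=\rho$.
- **History states.** For any process of order $\rho$, take $X_t=Z_{t-\rho+1:t}$ and $r=1$.

### B. Supervised learning

The dataset $\mathbf S=(\mathbf Z^{(1)},\dots,\mathbf Z^{(N)})$ consists of independent copies of $\mathbf Z$. The learner draws $W\in\mathcal W$ from an arbitrary kernel $P_{W|\mathbf S}$. A model $w$ maps a context $\vec z$ to logits $g_w(\vec z)\in\mathbb R^d$ and predicts

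$$
p_w(z\mid\vec z)=\frac{\exp(g_w(\vec z)_z)}{\sum_y\exp(g_w(\vec z)_y)}.
$$

**Assumption 1 (Bounded logits).** Every model and context satisfy $\|g_w(\vec z)\|_\infty\le B$, where $B>0$.

The bound on $\|W\|$ assumed in [1] is not needed in Section III.

### C. Generalization gap

Define

$$
\ell(\mathbf z,w)=-\frac1T\sum_{t=1}^T\log p_w(z_t\mid z_{t-\rho:t-1}),\qquad
\operatorname{gen}(\mathbf S,w)=\mathbb E[\ell(\mathbf Z,w)]-\frac1N\sum_{j=1}^N\ell(\mathbf Z^{(j)},w).
$$

## III. Bounds on the Generalization Gap

**Definition 1 (Mixing time [1], [4]).** For a Markov chain $(X_1,\dots,X_T)$ with given transition kernels, let

$$
\bar d(t)=\max_{1\le i\le T-t}\ \sup_{x,x'}\ d_{\rm TV}\big(\mathbb P(X_{i+t}\in\cdot\mid X_i=x),\,\mathbb P(X_{i+t}\in\cdot\mid X_i=x')\big),
$$

where an empty maximum is zero. Set

$$
\tau(\delta)=\min\{t\ge1:\bar d(t)\le\delta\},\qquad
\tau_{\min}=\inf_{0\le\delta<1}\tau(\delta)\Big(\frac{2-\delta}{1-\delta}\Big)^2 .
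$$

From now on, fix any state process, with span $r$ and mixing parameter $\tau_{\min}$.

### A. Lossless generalization bound

**Theorem 1.** *Under Assumption 1, with $L=\min\{4B,\,2B+\log d\}$,*

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)]\big|\le L\sqrt{\frac{r\,\tau_{\min}I(\mathbf S;W)}{2NT}}. \tag{2}
$$

*More generally, (2) holds for any per-token loss that depends on $(w,z_{t-\rho:t})$ and takes values in an interval of length $L$.*

Taking $r=\rho$ gives (1), because $4B\sqrt\rho\le2B(1+2\rho)$. Taking history states and $r=1$ gives [1, Lemma 1], whose leading factor is $2B+\log d$.

Appendix B obtains the theorem by applying the next lemma to the conditional law of the data given $W$. Write $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 1.** *Let $Q$ be the law of a Markov chain $X_{1:n}$ with $\bar d(\tau)\le\delta<1$ for some integer $\tau\ge1$. Let $P$ be any law on the same space, and let $r\ge1$. If each $f_t$ is a measurable function of $X_{t-r:t}$ with $\operatorname{osc}f_t\le1$, then*

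$$
\Big|\sum_{t=1}^n(\mathbb E_Pf_t-\mathbb E_Qf_t)\Big|\le\frac{2-\delta}{1-\delta}\sqrt{\frac{r\tau n\,D(P\|Q)}2}.
$$

The full proof is in Appendix A.

*Proof sketch.* Let $G_r$ be the supremum of the left side over all admissible functions. Replace $f_t$ by its $Q$-conditional mean given the states up to time $t-r-\tau$. Pinsker's inequality bounds the cost, and each increment of relative entropy is charged at most $\tau+r$ times. The new functions depend on one state each and have oscillation at most $\delta$. Hence

$$
G_r\le\sqrt{(\tau+r)\,nD(P\|Q)/2}+\delta G_0 .
$$

The case $r=0$ bounds $G_0$, and substitution bounds $G_r$.

### B. Lossy generalization bound

Let $R(\epsilon)$ be the infimum of $I(\mathbf S;\hat W)$ over random models $\hat W\in\mathcal W$ satisfying

$$
\mathbb E[\operatorname{gen}(\mathbf S,W)-\operatorname{gen}(\mathbf S,\hat W)]\le\epsilon.
$$

**Theorem 2.** *Under Assumption 1, for every $\epsilon\ge0$,*

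$$
\mathbb E[\operatorname{gen}(\mathbf S,W)]\le L\sqrt{\frac{r\,\tau_{\min}R(\epsilon)}{2NT}}+\epsilon .
$$

*Proof.* Apply Theorem 1 to each admissible $\hat W$ and take the infimum. ∎

This implies [1, Theorem 2]. The auxiliary randomness $U$ allowed there is covered, since $I(\mathbf S;\hat W)\le I(\mathbf S;\hat W\mid U)$ when $U$ is independent of $\mathbf S$.

### C. Effect of memory (choice of state)

The formulas in Definition 1 can be evaluated for a process that is not a Markov chain. The bound does not extend to that reading.

**Proposition 1.** *For $d=4$, $\rho=2$, $N=1$, and every $T\ge2$, there are a process of order two and a learner satisfying Assumption 1 such that*

$$
I(\mathbf S;W)=\log2,\qquad \mathbb E[\operatorname{gen}(\mathbf S,W)]=B(1-1/T),
$$

*while the formulas of Definition 1, evaluated on single tokens, give $\tau_{\min}=4$.*

With that value, the right side of (1) would tend to zero as $T\to\infty$. The construction is in Appendix C.

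## IV. Generalization bounds for margin-based prediction

### A. Margin-Based Generalization Gap

The margin at a position is the logit of the observed token minus the largest other logit. For $\theta\ge0$, let $\operatorname{gen}_\theta(\mathbf S,w)$ be the population fraction of margins below $-\theta/2$ minus the training fraction of margins below $\theta/2$, as in [1].

**Corollary 1.** *Let $\hat W$ be a function of $W$ taking at most $K$ values. If its logits are always within $\theta/4$ of those of $W$, then*

$$
\mathbb E[\operatorname{gen}_\theta(\mathbf S,W)]\le\sqrt{\frac{r\,\tau_{\min}\log K}{2NT}}.
$$

*Proof.* The margins differ by at most $\theta/2$, so $\operatorname{gen}_\theta(\mathbf S,W)\le\operatorname{gen}_0(\mathbf S,\hat W)$. Apply Theorem 1 to the indicator of a negative margin, with $L=1$ and $I(\mathbf S;\hat W)\le\log K$. ∎

Below, $\theta>0$ and $\|\cdot\|$ is the Frobenius norm. The vector $u_j\in\mathbb R^d$ is the one-hot encoding of $z_{t-j}$, or zero for padding.

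### B. Linear Next Token Prediction

The logits are $\sum_{j=1}^\rho M_ju_j$, where $\|(M_1,\dots,M_\rho)\|\le C$.

**Theorem 3.** *With $J=\lfloor16C^2\rho^2/\theta^2\rfloor$,*

$$
\mathbb E[\operatorname{gen}_\theta(\mathbf S,W)]\le\sqrt{\frac{r\,\tau_{\min}J\log(2\rho d^2+1)}{2NT}}.
$$

### C. Self-Attention Next Token Prediction

The logits are $M_3\sum_{j=1}^\rho a_ju_j$, where $a$ is the softmax of the scores $\langle M_1u_1,M_2u_j\rangle/\sqrt\rho$. Assume $\|M_1\|,\|M_2\|\le\sqrt C$ and $\|M_3\|\le C$, with $C\ge1$.

**Theorem 4.** *With $J=\lfloor64C^2/\theta^2\rfloor+\lfloor256C^4/(\rho\theta^2)\rfloor$,*

$$
\mathbb E[\operatorname{gen}_\theta(\mathbf S,W)]\le\sqrt{\frac{r\,\tau_{\min}J\log(2d^2+1)}{2NT}}.
$$

Both theorems are proved in Appendix D.

**Remark 1.** Take $r=\rho$, and use $\sqrt J\le J$ for integers $J\ge0$ and $\log(2\rho d^2+1)\le\rho\log(2d^2+1)$. The two bounds then imply, respectively, the rates

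$$
\mathcal O\bigg(\frac{C^2\rho^3}{\theta^2}\sqrt{\frac{\tau_{\min}\log(dNT)}{NT}}\bigg),\qquad
\mathcal O\bigg(\frac{C^4\rho^2}{\theta^2}\sqrt{\frac{\tau_{\min}\log(\rho dNT)}{NT}}\bigg)
$$

of [1, Theorems 3 and 4].

## V. Appendices

### A. Proof of Lemma 1

We use two textbook facts [20]. The first is the oscillation bound for total variation, followed by Pinsker's inequality: if $\operatorname{osc}f\le1$, then

$$
|\mathbb E_\mu f-\mathbb E_\nu f|\le d_{\rm TV}(\mu,\nu)\le\sqrt{D(\mu\|\nu)/2}. \tag{3}
$$

The second is the chain rule. We may assume $D(P\|Q)<\infty$. Put $D_t=D(P_{X_{1:t}}\|Q_{X_{1:t}})$, with $D_t=0$ for $t\le0$. For $s<t$,

$$
D_t-D_s=\mathbb E_P\,D\big(P_{X_{s+1:t}|X_{1:s}}\,\big\|\,Q_{X_{s+1:t}|X_{1:s}}\big)\ge0 . \tag{4}
$$

For each $r\ge0$, let $G_r$ be the supremum of $\sum_t(\mathbb E_Pf_t-\mathbb E_Qf_t)$ over families in which $f_t$ depends on $X_{t-r:t}$ and $\operatorname{osc}f_t\le1$. Then $0\le G_r\le n$. The class is closed under negation, so it suffices to bound $G_r$.

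Fix such a family. Put $k=\tau+r$ and $h_t=\mathbb E_Q[f_t\mid X_{1:t-k}]$, computed from the transition kernels. Since $\mathbb E_Qh_t=\mathbb E_Qf_t$,

$$
\sum_t(\mathbb E_Pf_t-\mathbb E_Qf_t)=\sum_t\mathbb E_P[f_t-h_t]+\sum_t(\mathbb E_Ph_t-\mathbb E_Qh_t). \tag{5}
$$

**Bounding the first sum.** With $A=\sqrt{nD_n/2}$, we have

$$
\sum_t\mathbb E_P[f_t-h_t]\le\sum_t\sqrt{\frac{D_t-D_{t-k}}2}\le\sqrt{\frac n2\sum_t(D_t-D_{t-k})}\le\sqrt k\,A,
$$

where

- the first inequality applies (3) conditionally on $X_{1:t-k}$, then Jensen's inequality and (4);
- the second is Cauchy–Schwarz;
- the third holds because the sum telescopes to $D_{n-k+1}+\dots+D_n\le kD_n$.

**Bounding the second sum.** For $t\le k$, the function $h_t$ is constant and contributes zero. For $t>k$, let $v_t(x)=\mathbb E_Q[f_t\mid X_{t-r}=x]$, so that $\operatorname{osc}v_t\le1$. Since $t-r=(t-k)+\tau$, the Markov property gives

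$$
h_t=\mathbb E_Q\big[v_t(X_{(t-k)+\tau})\mid X_{t-k}\big].
$$

Thus $h_t$ depends only on $X_{t-k}$, and the first inequality in (3) gives $\operatorname{osc}h_t\le\bar d(\tau)\le\delta$. The shifted family $(h_{k+1},\dots,h_n,0,\dots,0)$ is therefore of the kind defining $G_0$, with oscillation at most $\delta$ in place of $1$. By scaling, the second sum is at most $\delta G_0$.

**Conclusion.** Taking the supremum in (5) yields

$$
G_r\le\sqrt{\tau+r}\,A+\delta G_0\qquad(r\ge0). \tag{6}
$$

Since $G_0$ is finite, the case $r=0$ gives $G_0\le\sqrt\tau A/(1-\delta)$. For $r\ge1$, we have $\sqrt{\tau+r}\le2\sqrt{r\tau}$, and hence

$$
G_r\le\Big(2+\frac\delta{1-\delta}\Big)\sqrt{r\tau}\,A=\frac{2-\delta}{1-\delta}\sqrt{r\tau}\,A. \qquad∎
$$

### B. Proof of Theorem 1

Assumption 1 gives $e^{-2B}/d\le p_w(z\mid\vec z)\le\min\{1,e^{2B}/d\}$. The per-token cross-entropy therefore lies in an interval of length $L$, so it suffices to prove the general statement.

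Fix $\delta\in[0,1)$ and put $\tau=\tau(\delta)$. Concatenate the $N$ independent state paths into one Markov chain $\mathbf X$ of length $n=NT$, with law $Q$. A $\tau$-step transition either stays within one path or crosses a restart, in which case its law does not depend on the starting state. Hence $\mathbf X$ also satisfies $\bar d(\tau)\le\delta$.

For fixed $w$, apply Lemma 1 with $P=P_{\mathbf X|W=w}$, taking the $f_t$ to be the $NT$ per-token losses of $w$ divided by $L$. This gives

$$
\big|\mathbb E[\operatorname{gen}(\mathbf S,W)\mid W=w]\big|\le L\,\frac{2-\delta}{1-\delta}\sqrt{\frac{r\,\tau(\delta)\,D(P_{\mathbf X|W=w}\|Q)}{2NT}}.
$$

The divergence averages to $I(\mathbf X;W)$. This equals $I(\mathbf S;W)$, because $\mathbf S$ is a function of $\mathbf X$ and the learner sees only $\mathbf S$. Average over $w$ using Jensen's inequality, and take the infimum over $\delta$. ∎

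### C. Proof of Proposition 1

Use the dictionary $\mathbb Z/4\mathbb Z$. Let $Z_1$ be uniform and let $\xi,U_2,\dots,U_T$ be fair bits, all independent. Set

$$
Z_t=Z_{t-1}+2\xi+U_t\pmod4 .
$$

Any two consecutive tokens determine $\xi$, so the process has order two. The increment $2\xi+U_t$ is uniform and independent of $Z_{t-1}$. The single-token formulas therefore give $\bar d(1)=0$ and $\tau_{\min}=4$.

Let $\mathcal W=\{0,1\}$. At $t=1$, both models use zero logits. At $t\ge2$, model $w$ assigns logit $B$ to the tokens $z_{t-1}+2w$ and $z_{t-1}+2w+1$, and logit $-B$ to the other two. The learner outputs $W=\xi$, so $|W|\le1$ and $I(\mathbf S;W)=\log2$.

Put $c=\log(2e^B+2e^{-B})$. At each $t\ge2$, the training loss is $c-B$. On a fresh trajectory, the loss is $c-B$ or $c+B$ with equal probability. The gap is therefore $B(T-1)/T$. ∎

### D. Proof of Theorems 3 and 4

Let $M$ have $m$ entries and $\|M\|\le C$. Round each entry toward zero to a multiple of $\varepsilon$. The result is $\varepsilon V$, where $V$ has integer entries and

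$$
\sum_i|V_i|\le\sum_iV_i^2\le C^2/\varepsilon^2 .
$$

Thus $V$ is a sum of $\lfloor C^2/\varepsilon^2\rfloor$ terms, each zero or a signed coordinate vector. The number of possible rounded matrices is at most

$$
(2m+1)^{\lfloor C^2/\varepsilon^2\rfloor}. \tag{7}
$$

**Linear model.** Each logit is a sum of at most $\rho$ entries. Rounding with $\varepsilon=\theta/(4\rho)$ changes it by at most $\theta/4$. Corollary 1 and (7), with $m=\rho d^2$, give Theorem 3.

**Self-attention model.** Put $M_4=M_2^\top M_1$, so that $\|M_4\|\le C$. Each score is zero or an entry of $M_4/\sqrt\rho$. Each logit has the form $\bar v=\sum_ja_jv_j$, where $v_j$ is zero or an entry of $M_3$. Its derivative in the $j$th score is $a_j(v_j-\bar v)$, and the absolute values of these derivatives sum to at most $2C$.

Rounding $M_4$ with $\varepsilon=\theta\sqrt\rho/(16C)$ therefore changes each logit by at most $\theta/8$. Rounding $M_3$ with $\varepsilon=\theta/8$ changes it by at most a further $\theta/8$. Apply (7) to both matrices with $m=d^2$, multiply the counts, and use Corollary 1. This gives Theorem 4. ∎
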